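# LIMIT LAWS FOR POLYNOMIAL–TRIGONOMETRIC REGRESSION OF HIGH ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a curve on $[-\pi,\pi]$ is fitted by least squares on sines and cosines with polynomial amplitudes, using $N$ terms in all. Assume that the frequencies $\omega$ are real and $O(N)$, and that the distribution of $\omega/N$ has a limit $\nu$. We find the limiting variance function, equivalent kernel and D-optimal design under a saturation condition, which holds whenever the density of $\nu$ takes no values strictly between 0 and 1. All three are read off from the level sets of one function, the partial balayage of $\nu$, whose potential also gives the exact exponent of the bias for sinusoids. For a polynomial of degree $d$ plus $\lambda$ harmonics, with any limiting ratio $d/\lambda$, the limits form an explicit family joining the uniform law to the arcsine law. For equally spaced data and a class of functions analytic in a given strip, a suitable mixture has strictly smaller asymptotic maximum risk than polynomial regression. The best ratio of risks tends to $2/\pi$ as the strip narrows.

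Keywords: Christoffel function; D-optimal design; Leverage; Partial balayage; Polynomial regression; Trigonometric regression

## 1. INTRODUCTION

Polynomial regression of high degree spends its degrees of freedom according to the arcsine law, and trigonometric regression spends them uniformly. These two laws determine the variance of the fitted curve, its local bandwidth and the best placement of the observations. In this paper we find the corresponding law for models that combine the two kinds of terms.

Let the data satisfy

$$Y_i=\mu(t_i)+e_i,\qquad i=1,\dots,n, \tag{1.1}$$

with $t_i\in I=[-\pi,\pi]$ and uncorrelated errors of mean zero and variance $\sigma^2$. Eubank and Speckman (1987) estimated $\mu$ by regression on

$$1,\ t,\dots,t^d,\qquad \cos jt,\ \sin jt\quad(j=1,\dots,\lambda). \tag{1.2}$$

They proved that this polynomial–trigonometric regression (PTR) estimator, with $d$ fixed, attains the optimal rate for functions with $d$ derivatives. Polynomial regression attains that rate too, and their case against it rested on collinearity. It remained to determine what the polynomial terms cost in variance, where the observations should be taken, and whether the combination can be more accurate than both of its parts. We answer these questions while allowing $d$ to be as large as $\lambda$, or larger.

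For polynomials alone the theory is well developed. See Máté, Nevai and Totik (1991) for the variance function, Lubinsky (2009) for the kernel, and Rakhmanov (1996) for equally spaced data with $n$ proportional to the degree. Bloom, Bos, Levenberg and Waldron (2010) and Berman, Boucksom and Witt Nyström (2011) treat optimal designs, and Huang (2026) treats kernels in several variables. Trigonometric regression on part of a period reduces to the polynomial case (Dette, Melas and Pepelyshev (2002)). This theory depends on the fact that a polynomial can be multiplied by a factor of low degree at little cost in dimension. The space (1.2) lacks that property, since multiplication by $t$ already creates $2\lambda$ new terms.

For (1.2), Adcock and Huybrechs (2019) and Herremans and Huybrechs (2023) consider fixed $d$, and Huybrechs and Trefethen (2022) report experiments with $d$ near $\sqrt n$. For arbitrary frequencies there are worst case bounds on the variance function (Erdélyi, Musco and Musco (2020), Zhang (2026)). The asymptotics of Claeys and Wielonsky (2011) for the related problem of rational interpolation of $e^z$ require nodes growing more slowly than the degree. We know of no earlier limit law for (1.2) with $d$ and $\lambda$ of the same order, or for a general distribution of frequencies.

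Section 2 gives the limiting variance, optimal design and bias for general polynomial–trigonometric models. Section 3 solves the PTR case in closed form and compares it with polynomial regression. Conclusions are in Section 4, and five lemmas are proved in the Appendix.

## 2. POLYNOMIAL–TRIGONOMETRIC MODELS

Let $\Omega_N$ be a list of $N$ real frequencies, symmetric about zero, with repetitions allowed. Let $V_N$ be the complex span of the functions $t^je^{i\omega t}$, where $\omega\in\Omega_N$ and $j$ is less than the multiplicity of $\omega$. By symmetry $V_N$ has a real basis. We assume throughout that, as $N\to\infty$,

$$\Omega_N\subset[-RN,RN],\qquad \nu_N=N^{-1}\sum_{\omega\in\Omega_N}\delta_{\omega/N}\to\nu\ \text{ weakly}. \tag{2.1}$$

A design is a probability measure $\xi$ on $I$ whose $L_2$ seminorm $\|\cdot\|_\xi$ is a norm on $V_N$. For an orthonormal basis $f_1,\dots,f_N$ put

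$$K_N(s,t)=\sum_j f_j(s)\overline{f_j(t)},\qquad \ell_N(t)=K_N(t,t)=\max_{f\in V_N}\frac{|f(t)|^2}{\|f\|_\xi^2}.$$

If $\xi$ is the empirical distribution of the $t_i$, the least squares fit has variance $\sigma^2\ell_N(t)/n$ at $t$, and the hat matrix has entries $K_N(t_i,t_j)/n$.

We begin with two types of design.

**(C)** $d\xi=w\,dt$, with $w$ fixed, continuous and positive on $I$. Put $\kappa=\infty$ and $t'=t$.

**(E)** $\xi$ is uniform on the points $t_i=-\pi+(2i-1)\pi/n$, where $n/N\to\kappa$ and $\max(1,2R)<\kappa<\infty$. Put $w=1/(2\pi)$, and let $t'$ be the design point nearest to $t$.

Let $Q=(-\kappa/2,\kappa/2)$, and let $\nu^\kappa$ be the $\kappa$-periodic extension of $\nu$, with $\nu^\infty=\nu$. Write $y=\operatorname{Im}z$. The Riesz measure of a subharmonic function $v$ is $\Delta v/(2\pi)$.

By Lemma 1 there is exactly one pair $u:\mathbb C\to[0,\infty]$, $g:\mathbb R\to[0,1]$, both $\kappa$-periodic if $\kappa<\infty$ and with $g$ determined a.e., having the following properties.

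**(P1)** $u(\bar z)=u(z)$, and $\pi|y|-u$ is subharmonic with Riesz measure $\nu^\kappa+(1-g(k))\,dk$, carried by the real axis.

**(P2)** $g=1$ a.e. on $\{k\in\mathbb R:u(k)>0\}$.

**(P3)** If $\kappa=\infty$, then $u\to0$ at infinity. If $\kappa<\infty$, then $u$ is bounded on $|y|\ge1$.

Moreover $\int_Qg=1$. Writing $L_\nu(z)=\int\log|z-k|\,d\nu(k)$, and $L_g$ for the same potential of $g\,dk$, we have

$$u=L_g-L_\nu\qquad(\kappa=\infty). \tag{2.2}$$

Thus $g$ is obtained by letting $\nu$ spread along the line until its density is at most one. It is a form of the partial balayage of Gustafsson and Sakai (1994). Define

$$S(t)=\{k\in Q:\ g(k)>1-|t|/\pi\},\qquad \rho(t)=|S(t)|/(2\pi), \tag{2.3}$$

where $|S|$ is Lebesgue measure. By Fubini's theorem $\rho$ is a probability density on $I$. It is nondecreasing in $|t|$.

The idea behind (2.3) is that the model can represent oscillations of frequency $Nk$ on a fraction $g(k)$ of the interval, and that this fraction consists of the points nearest the two ends. To prove this we need a saturation condition on the density $\nu'$ of the absolutely continuous part of $\nu$:

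**(S)** $\nu'=0$ a.e. on $\{k\in Q:g(k)<1\}$.

Lemma 2 and (P2) give $\nu'\le g$ a.e. on $\{g<1\}$. Hence **(S) holds whenever $\nu'$ takes no values in $(0,1)$**. The singular part of $\nu$ is unrestricted. This covers (1.2), trigonometric regression on part of a period, any fixed number of full frequency bands, and a fixed number of seasonal terms with polynomial amplitudes of high degree.

### 2.1 ASYMPTOTIC VARIANCE

For $A\subset Q$ of finite measure define

$$E_A(s,t)=\frac{N}{2\pi w(t)}\int_Ae^{iNk(s-t')}\,dk .$$

**Theorem 1.** Assume (2.1) and (S), and let the design be of type (C) or (E). Then

$$\int_I\big|N^{-1}w(t)\ell_N(t')-\rho(t)\big|\,dt\to0 \tag{2.4}$$

and

$$N^{-1}\int_I\big\|K_N(\cdot,t')-E_{S(t)}(\cdot,t)\big\|_\xi^2\,w(t)\,dt\to0. \tag{2.5}$$

In the mean square sense, then, least squares acts near $t$ as an ideal filter with pass band $NS(t)$. In case (E) the diagonal of the hat matrix, regarded as a step function, converges in $L_1$ to $2\pi\rho/\kappa$.

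Condition (S) cannot be omitted. For the frequencies $0,\pm2,\dots,\pm2\lambda$ and $\kappa=\infty$ we have $u=0$ and $g=\nu'=1/2$ on $[-1,1]$. Then $\rho$ vanishes for $|t|<\pi/2$, although $\ell_N$ is constant under the uniform design.

**Proof.** Fix $t\in(-\pi,\pi)$. With $C$ independent of $t$ and $A$, we have

$$\|E_A(\cdot,t)\|_\xi^2\le CN|A|,\qquad N^{-1}\|E_A(\cdot,t)\|_\xi^2\to\frac{|A|}{2\pi w(t)}. \tag{2.6}$$

In case (C) this is Plancherel's theorem in the variable $N(s-t)$. In case (E) use Parseval's theorem. The sequence $\big(\int_Ae^{2\pi ijkN/n}dk\big)_{j\in\mathbb Z}$ converges in $\ell_2$ to $\big(\int_Ae^{2\pi ijk/\kappa}dk\big)_j$, whose squared norm is $\kappa|A|$. In both cases the norm concentrates where $s-t'=O(1/N)$. Multiplication by $e^{-N\beta(s-t')^2/2}$, for fixed $\beta>0$, therefore changes $E_A$ by $o(\sqrt N)$ in norm.

Take $0<\varepsilon<\kappa-1$. Enlarge $V_N$ to $V_N^\varepsilon$ by adding $\lfloor\varepsilon N\rfloor$ frequencies in $[-RN,RN]$, chosen so that the limit in (2.1) becomes $(1+\varepsilon)\nu$. Lemma 4 provides an open set $D_\varepsilon$ containing $(t,k)$ for almost every $k\in S(t)$. On any compact subset of $D_\varepsilon$, for a suitable $\beta>0$, the wave packets

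$$p_{t,k}(s)=\exp\{iNk(s-t)-N\beta(s-t)^2/2\} \tag{2.7}$$

are exponentially close to $V_N^\varepsilon$.

Let $A\subset S(t)$ be compact with $\{t\}\times A\subset D_\varepsilon$. Integrating $p_{t',k}$ over $k\in A$, we obtain $f\in V_N^\varepsilon$ with

$$f(t')=\frac{N|A|}{2\pi w(t)}+o(1),\qquad \|f-E_A(\cdot,t)\|_\xi^2=o(N).$$

Let $K^\varepsilon_N$ and $\ell^\varepsilon_N$ refer to $V_N^\varepsilon$. The reproducing property and (2.6) give

$$\begin{aligned}\|K_N^\varepsilon(\cdot,t')-f\|_\xi^2&=\ell_N^\varepsilon(t')-2\operatorname{Re}f(t')+\|f\|_\xi^2\\&=\ell^\varepsilon_N(t')-\frac{N|A|}{2\pi w(t)}+o(N).\end{aligned} \tag{2.8}$$

Put

$$\Delta_N(t)=N^{-1}\big\{\|K_N^\varepsilon(\cdot,t')-E_{S(t)}(\cdot,t)\|_\xi^2-2\ell_N^\varepsilon(t')\big\}.$$

We can make $|S(t)\setminus A|$ arbitrarily small. Thus (2.6), (2.8) and the inequality $\|f_1+f_2\|^2\le2\|f_1\|^2+2\|f_2\|^2$ yield

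$$\limsup\Delta_N(t)\le-2\rho(t)/w(t).$$

The same inequality gives $\Delta_N(t)\le C\rho(t)$. Since $\int\ell_N^\varepsilon(t')w(t)\,dt=N+\lfloor\varepsilon N\rfloor$, Fatou's lemma shows that

$$\limsup N^{-1}\int\|K_N^\varepsilon(\cdot,t')-E_{S(t)}(\cdot,t)\|_\xi^2\,w\,dt\le2(1+\varepsilon)-2=2\varepsilon .$$

The kernel $K_N^\varepsilon-K_N$ represents a projection of rank $\lfloor\varepsilon N\rfloor$, so its squared norm in $L_2(\xi\times\xi)$ is at most $\varepsilon N$. Letting $\varepsilon\to0$ proves (2.5).

Finally, $\ell_N(t')=\|K_N(\cdot,t')\|_\xi^2$, while $N^{-1}w\|E_{S(t)}\|_\xi^2\to\rho$ in $L_1$ by (2.6) and dominated convergence. Hence (2.4) follows from (2.5) and the Cauchy–Schwarz inequality. □

Comparison of a reproducing kernel with a trial function, as in (2.8), follows Lubinsky (2009), and Huang (2026) builds trial polynomials from wave packets. The new ingredient is Lemma 4, which identifies the packets that $V_N$ can approximate without constructing any approximant.

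### 2.2 SELECTION OF THE DESIGN

For the rest of Section 2, the functions $u$, $g$ and $\rho$ are those for $\kappa=\infty$, and the design $\xi_N$ may vary arbitrarily with $N$.

Call the designs *stable* if $\max_I\ell_N=e^{o(N)}$. Call them *dense* if, for some $\delta_N=o(1/N)$, the smallest mass of a subinterval of $I$ of length $\delta_N$ is $e^{-o(N)}$. Designs of type (C) are dense, as are equally spaced designs with $n/N\to\infty$. Dense designs are stable by Lemma 5. A design is D-optimal if it maximizes the determinant of the information matrix.

**Theorem 2.** Assume (2.1) and (S).

(i) For every stable sequence of designs, $N^{-1}\ell_N\,d\xi_N\to\rho\,dt$ weakly.

(ii) Any sequence of D-optimal designs converges weakly to $\rho\,dt$. The same holds for designs that are D-optimal among those with exactly $N$ observations.

(iii) A stable sequence of exact designs has at least $N\int_J\rho-o(N)$ observations in each open interval $J\subset I$.

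**Proof.** We count the functions concentrated on a set, following Landau (1967), by means of a localization operator of the type studied by Daubechies (1988).

Let $J\subset(-\pi,\pi)$ be open. Choose a compact $Z\subset D_\varepsilon\cap(J\times\mathbb R)$ of area $|Z|\ge2\pi(\int_J\rho-\varepsilon)$, and take $\beta$ from Lemma 4. Let $\hat p_{t,k}$ be the packet (2.7) normalized in $L_2(\mathbb R)$, and define

$$Tf=\frac N{2\pi}\iint_Z\langle f,\hat p_{t,k}\rangle\,\hat p_{t,k}\,dt\,dk .$$

Integration over the whole plane would give the identity operator, so $0\le T\le1$. We have $\operatorname{tr}T=N|Z|/(2\pi)$. The function

$$\frac N{2\pi}|\langle\hat p_{t,k},\hat p_{t_1,k_1}\rangle|^2=\frac N{2\pi}\exp\Big\{-\frac{N\beta(t-t_1)^2}2-\frac{N(k-k_1)^2}{2\beta}\Big\}$$

is an approximate identity on the plane, so $\operatorname{tr}T^2=\operatorname{tr}T+o(N)$. Let $U$ be the span of the eigenfunctions of $T$ with eigenvalues at least $1/2$. Then

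$$2\operatorname{tr}T\ge\dim U\ge2\operatorname{tr}T^2-\operatorname{tr}T=N|Z|/(2\pi)+o(N).$$

Each unit vector of $U$ equals $Tf$ for some $f$ of norm at most 2. It is therefore an integral of packets $p_{t,k}$, $(t,k)\in Z$, with total weight $O(N^{5/4})$. Consequently it is exponentially small outside $J$, both uniformly and in $L_2$. By Lemma 4 it is also exponentially close to $V_N^\varepsilon$, uniformly on $I$.

Replace the members of an orthonormal basis of $U$ by their approximants. For large $N$ these are linearly independent. Intersecting their span with $V_N$ gives a subspace $W\subset V_N$ such that, for some $c>0$,

$$\dim W\ge N\Big(\int_J\rho-2\varepsilon\Big)-o(N),\qquad \sup_{I\setminus J}|f|\le e^{-cN}\sup_I|f|\quad(f\in W).$$

For stable designs it follows that

$$\int_{I\setminus J}|f|^2d\xi_N\le e^{-2cN+o(N)}\|f\|^2_{\xi_N}\qquad(f\in W).$$

Summing over a $\xi_N$-orthonormal basis of $W$ gives $\int_J\ell_N\,d\xi_N\ge(1-o(1))\dim W$. Hence $\liminf N^{-1}\int_J\ell_N\,d\xi_N\ge\int_J\rho$ for every open $J$. The measures involved are probability measures, and (i) follows.

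For a D-optimal design, the theorem of Kiefer and Wolfowitz (1960) gives $\ell_N\le N$ on $I$, with equality $\xi_N$-a.e. For a D-optimal design with $N$ observations, Cramer's rule bounds each Lagrange interpolating function by one. Thus $\ell_N\le N^2$ on $I$, and $\ell_N=N$ at the design points. In both cases (ii) follows from (i). Part (iii) follows from (i) because the diagonal entries of a hat matrix are at most one. □

### 2.3 ASYMPTOTIC BIAS

The function $u$ measures how well the model fits a frequency that it does not contain. The next result does not require (S). It is an analogue of the root asymptotics for weighted polynomials in Saff and Totik (1997); compare also Shah and Urschel (2026) on square Vandermonde matrices.

**Theorem 3.** Assume (2.1), and let $k_N\to k\in\mathbb R$ with $k_N$ real and $Nk_N\notin\Omega_N$. Measure distance in the uniform norm on $I$, or in $L_2(\xi_N)$ for dense designs. Then

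$$\operatorname{dist}(e^{iNk_Nt},V_N)=e^{-NL_g(k)+o(N)}\prod_{\omega\in\Omega_N}|k_N-\omega/N|. \tag{2.9}$$

In particular, the distance is $e^{-Nu(k)+o(N)}$ whenever $L_{\nu_N}(k_N)\to L_\nu(k)>-\infty$.

**Proof.** By Lemma 5, applied to $V_N$ with the frequency $Nk_N$ adjoined, it suffices to treat the uniform norm. Put $q_N(z)=\prod(z-\omega/N)$ and $\Phi=\pi|y|-L_g$. Since $0\le g\le1$ and $g$ is integrable, $\Phi$ is subharmonic and uniformly continuous on $\mathbb C$.

By the Hahn–Banach theorem the distance equals $|H_N(k_N)|$, where $H_N$ is one of the transforms in Lemma 3. The functions $N^{-1}\log|H_N/q_N|$ are subharmonic and at most $\pi|y|-L_{\nu_N}$. By the maximum principle they are locally uniformly bounded above. If $\chi$ is a subsequential limit in $L^1_{\rm loc}$, then Lemma 1 applies to $\chi+L_\nu$ and gives $\chi\le\Phi$. The upper bound in (2.9) now follows from fact (H) of the Appendix.

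For the lower bound, fact (O) of the Appendix, applied to $N\Phi$, gives an entire function $F_N$ with $F_N(k_N)=e^{N\Phi(k_N)}$. The mean value inequality on discs of radius $1/N$ turns the integral bound in (O) into

$$|F_N(z)|\le(1+|z|^2)e^{N\Phi(z)+o(N)},$$

uniformly on $\mathbb C$. Also $L_{\nu_N}\le L_g+o(1)$ uniformly. On $|z|\le2R+1$ this follows from (H) and $L_\nu\le L_g$, and outside that disc $L_{\nu_N}-L_\nu\to0$ uniformly. Thus $H=q_NF_N$ satisfies

$$|H(z)|\le e^{o(N)}(1+|z|^2)e^{N\pi|y|}.$$

Write $H(z)=c_0+c_1z+c_2z^2+z^3H_1(z)$. Cauchy's estimates on $|z|=1/N$ give $|c_j|\le e^{o(N)}$. The function $H_1$ has exponential type at most $N\pi$ and $L_2(\mathbb R)$ norm at most $e^{o(N)}$. By the Paley–Wiener theorem, $H_1(z)=\int_Ie^{iNzs}h(s)\,ds$ with $\|h\|_2\le e^{o(N)}$. Hence the functional

$$\Lambda f=\sum_{j=0}^2c_j(iN)^{-j}f^{(j)}(0)+(iN)^{-3}\int_If'''h$$

takes the value $H(z)$ at $f(s)=e^{iNzs}$. It annihilates $V_N$ because $q_N$ divides $H$.

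By Lemma 5(i), $|\Lambda f|\le e^{o(N)}\|f\|_\infty$ on the span of $V_N$ and $e^{iNk_Nt}$. The distance is therefore at least $e^{-o(N)}|H(k_N)|$, which is the required bound. □

Variance and bias are linked by an exact relation at the boundary.

**Corollary.** Assume (2.1) and (S). Then

$$\lim_{|t|\to\pi}(\pi-|t|)\,\rho(t)^2=\pi^{-3}\int_{\mathbb R}u(k)\,dk. \tag{2.10}$$

If $u\not\equiv0$, equally spaced designs with $n=O(N)$ have $\liminf N^{-1}\log\max_I\ell_N>0$.

**Proof.** On the real axis $u$ is integrable and has compact support, by Lemma 1. Lemma 2 then gives $g(k)=\pi^{-2}\int u(x)(x-k)^{-2}dx$ for almost all large $|k|$. Thus $k^2g(k)\to\pi^{-2}\int u$, and (2.10) follows from (2.3). If $u\not\equiv0$, then $\int u>0$ and $\rho$ is unbounded. By Theorem 2(iii), no subsequence of the designs can be stable. □

So any exponential reduction in bias produces an inverse square root singularity in the limiting variance. The square of its coefficient is proportional to the integrated bias exponent.

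## 3. THE PTR ESTIMATOR

For (1.2) we have $N=2\lambda+d+1$. The list $\Omega_N$ consists of $-\lambda,\dots,\lambda$ and $d$ further zeros. If $\lambda/N\to\alpha\in[0,1/2]$, then

$$\nu=(1-2\alpha)\delta_0+1_{[-\alpha,\alpha]}\,dk .$$

Condition (S) holds, and we may take $R=1/2$, so every $\kappa\in(1,\infty]$ is allowed.

Write $\tilde k=(\kappa/\pi)\sin(\pi k/\kappa)$, with $\tilde k=k$ if $\kappa=\infty$. Define $a>0$ and $\varphi\in[0,\pi/2]$ by

$$a\cos\varphi=\tilde\alpha,\qquad 2a\varphi=1-2\alpha. \tag{3.1}$$

For $|t|<\pi$ define $\theta\in(-\pi/2,\pi/2)$ by

$$t=2\varphi\sin\theta+2\arctan(\cot\varphi\,\sin\theta), \tag{3.2}$$

with $\theta=0$ if $\varphi=0$. When $\kappa=\infty$, equations (3.1) say that

$$\lim\frac d\lambda=\frac{2\varphi}{\cos\varphi},\qquad a=\frac1{2(\varphi+\cos\varphi)}.$$

**Theorem 4.** Consider the model (1.2) with $\lambda/N\to\alpha$, and define $\rho(0)$ by continuity.

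(i) If $\kappa=\infty$, then

$$\rho(t)=\frac1{2\pi(\varphi+\cos\varphi)\cos\theta}. \tag{3.3}$$

On the real axis, $u(k)>0$ exactly for $|k|<a$, provided $\alpha<1/2$.

(ii) For designs of type (E), the diagonal of the hat matrix converges in $L_1$ to

$$\frac2\pi\arcsin\min\Big\{1,\frac{\pi a}{\kappa\cos\theta}\Big\}. \tag{3.4}$$

(iii) For designs of type (C), uniformly for $t$ in compact subsets of $(-\pi,\pi)$ and bounded real $x$,

$$N^{-1}w(t)K_N(t+x/N,t)\to\frac{\sin(\pi\rho(t)x)}{\pi x}.$$

At $x=0$ this reads $N^{-1}w(t)\ell_N(t)\to\rho(t)$.

The density (3.3) is uniform at $\varphi=0$ and is the arcsine density at $\varphi=\pi/2$. By Theorem 2 it is the limit of the D-optimal designs.

For $\varphi>0$, Theorem 3 shows that frequencies are fitted with exponential accuracy up to the cutoff $aN$. The number of terms needed per wavelength is thus $2(\varphi+\cos\varphi)$, which increases from 2 to $\pi$. Also for $\varphi>0$, the limit (3.4) equals one on an interval at each end. There the estimator asymptotically interpolates the data.

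**Proof.** If $\alpha=1/2$, then $u=0$ and $g=\nu'$ on $Q$, which gives (i) and (ii). Suppose $\alpha<1/2$. We construct $u$ as an integral of Green functions, a device used by Buyarov and Rakhmanov (1999).

Let $G_r$ be the function in (A.1). If $\kappa=\infty$, put $\Gamma_r=G_r$. Otherwise, for $0<r<\kappa/\pi$, put

$$\Gamma_r(z)=G_{\tan\vartheta}(\tan(\pi z/\kappa)),\qquad\vartheta=\arcsin(\pi r/\kappa).$$

Then $\Gamma_r\ge0$ satisfies (P3), and at a real point it is positive exactly when $|\tilde k|<r$. A change of variable in (A.1) shows that, over one period,

$$\frac{\Delta\Gamma_r}{2\pi}=\gamma_r(k)\,dk-\delta_0,\qquad \gamma_r(k)=\frac{r\,1\{|\tilde k|>r\}}{\pi|\tilde k|(\tilde k^2-r^2)^{1/2}}.$$

Let $\varphi_r=\arccos(\tilde\alpha/r)$ and $M(r)=2r\varphi_r$. As $r$ goes from $\tilde\alpha$ to $\kappa/\pi$, $M$ increases from 0 to $\kappa-2\alpha$. So (3.1) has a unique solution, with $M(a)=1-2\alpha$ and $a<\kappa/\pi$. Define

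$$u=\int_{\tilde\alpha}^a\Gamma_r\,M'(r)\,dr,\qquad g=1_{[-\alpha,\alpha]}+\int_{\tilde\alpha}^a\gamma_r\,M'(r)\,dr\ \text{ on }Q. \tag{3.5}$$

Then $\Delta u=2\pi(g\,dk-\nu^\kappa)$, and $u(k)>0$ exactly when $|\tilde k|<a$.

Clearly $g=1$ for $|k|<\alpha$. For $k\in Q$ with $|k|>\alpha$, and $\tilde\alpha<r<|\tilde k|$, put

$$x_r=(1-r^2/\tilde k^2)^{1/2},\qquad\Psi(r)=2\varphi_rx_r+2\arctan(x_r\cot\varphi_r).$$

We have $\varphi_r'=r^{-1}\cot\varphi_r$ and $x_rx_r'=-(1-x_r^2)/r$. Dropping subscripts, we obtain

$$\frac{\Psi'}2=\varphi x'+x\varphi'+\frac{x'\sin\varphi\cos\varphi-x\varphi'}{\sin^2\varphi+x^2\cos^2\varphi}=(\varphi+\cot\varphi)\,x'.$$

Since $M'=2(\varphi_r+\cot\varphi_r)$ and $x_r'=-\pi\gamma_r$, this says $\Psi'=-\pi\gamma_rM'$. Moreover $\Psi(\tilde\alpha+)=\pi$ and $\Psi(|\tilde k|)=0$. Hence

$$g(k)=1\quad(|\tilde k|\le a),\qquad g(k)=1-\Psi(a)/\pi\in(0,1)\quad(|\tilde k|>a).$$

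Thus (3.5) satisfies (P1)–(P3). Comparing $\Psi(a)$ with (3.2) gives $S(t)=\{k\in Q:|\tilde k|<a/\cos\theta\}$ for $t\neq0$. This proves (i), and (ii) follows from Theorem 1.

For (iii), let $t_N\to t\in(-\pi,\pi)$. We first bound $\ell_N(t_N)$ above by averaging over translations, as in Borwein and Erdélyi (2006). Let $J=[-\pi+\delta,\pi-\delta]$, and let $\ell_N^J$ be the variance function for the measure $w\,dt$ restricted to $J$. Since $V_N$ is translation invariant and $w$ is uniformly continuous and positive,

$$\ell_N(t_N)\le(1+c_\delta)\,\ell_N^J(t_N-s)\qquad(|s|\le\delta), \tag{3.6}$$

where $c_\delta\to0$ as $\delta\to0$.

Rescaling $J$ to $I$ raises the density of the frequencies above one, so (S) still holds. By Theorem 1, $N^{-1}w\ell_N^J$ converges in $L_1(J)$ to a probability density $\rho^J$ that is nondecreasing in $|t|$. Because $\ell_N^J\ge\ell_N$, we have $\rho^J\ge\rho$ a.e., and so

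$$\int_J|\rho^J-\rho|=\int_{I\setminus J}\rho\to0\qquad(\delta\to0).$$

Monotonicity of $\rho^J$ and continuity of $\rho$ now give $\limsup_{\delta\to0}\rho^J(|t|+\delta)\le\rho(t)$. Average (3.6) over $s$, let $N\to\infty$, and then let $\delta\to0$. The result is

$$\limsup N^{-1}w(t)\ell_N(t_N)\le\rho(t). \tag{3.7}$$

Put $S=(-\pi\rho(t),\pi\rho(t))$. If $\alpha<1/2$, the slope $b$ of Lemma 2 is infinite for $|k|<a$ and equals $\pi g$ a.e. for $|k|>a$. Thus $(t,k)\in D_0$ for almost every $k\in S$. By Lemma 4(ii) with $\varepsilon=0$, identity (2.8) holds for $V_N$ itself at the point $t_N$, for compact sets $A$ exhausting $S$ in measure.

If $\alpha=1/2$, the same identity holds with $A=S$ and the Dirichlet kernel

$$f(s)=\frac1{2\pi w(t)}\sum_{|j|\le\lambda}e^{ij(s-t_N)},$$

which satisfies $\|f-E_S(\cdot,t_N)\|_\xi^2=o(N)$.

In either case (3.7) gives $\|K_N(\cdot,t_N)-E_S(\cdot,t_N)\|_\xi^2=o(N)$. Apply this at $t_N$ and at $t_N+x_N/N$, where $x_N\to x$, and take the inner product of the two kernels. By Plancherel's theorem,

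$$N^{-1}w(t)K_N(t_N+x_N/N,t_N)\to\frac1{2\pi}\int_Se^{ikx}dk ,$$

which proves (iii). □

We can now compare the combination with its two parts. For $\eta>0$, let $\mathcal A_\eta$ consist of the functions $\mu(t)=\operatorname{Re}\int e^{ikt}dm(k)$, where $m$ is a complex measure with $\int e^{\eta|k|}d|m|(k)\le1$. These functions are analytic for $|\operatorname{Im}t|<\eta$. They need not be periodic, so trigonometric regression alone converges at a slow rate, for the reason explained by Eubank and Speckman (1987).

Let $u_\alpha$ be the function (3.5) for $\kappa=\infty$, and put

$$c(\alpha)=\min_{k\in\mathbb R}\{u_\alpha(k)+\eta|k|\}.$$

**Theorem 5.** Fix $\eta>0$, $\sigma^2>0$ and $\alpha\in[0,1/2)$. For each $N$ choose a model (1.2) with $N$ terms, in such a way that $\lambda/N\to\alpha$. Let $\hat\mu_N$ be its least squares fit at the points $t_i=-\pi+(2i-1)\pi/n$. Then, as $n\to\infty$,

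$$\min_{N\le n}\ \sup_{\mu\in\mathcal A_\eta}\ n^{-1}\sum_{i=1}^nE\{\hat\mu_N(t_i)-\mu(t_i)\}^2\sim\frac{\sigma^2\log n}{2c(\alpha)\,n}. \tag{3.8}$$

Polynomial regression has $c(0)=\operatorname{arcsinh}(\eta/\pi)$. For every $\eta$, all sufficiently small $\alpha>0$ satisfy $c(\alpha)>c(0)$. As $\eta\to0$, $\sup_\alpha c(\alpha)/c(0)\to\pi/2$.

**Proof.** The maximum risk is $B_N^2+\sigma^2N/n$, where $B_N$ is the largest distance from $\mathcal A_\eta$ to $V_N$ in the design norm. By the triangle inequality, and by testing on sines and cosines, $B_N$ lies between $2^{-1/2}$ and 1 times

$$\sup_ke^{-N\eta|k|}\operatorname{dist}(e^{iNkt},V_N).$$

These distances are at most one. Lemma 3 therefore gives $B_N\le e^{-Nc(\alpha)+o(N)}$, whatever the design.

Suppose $N\to\infty$ with $N=O(\log n)$, so that the designs are dense. Let $k$ attain the minimum defining $c(\alpha)$. Then $k\neq0$, since $u_\alpha(0)=\infty$. Choose $k_N\to k$ with $Nk_N\in\mathbb Z+1/2$. Stirling's formula gives $L_{\nu_N}(k_N)\to L_\nu(k)$, so Theorem 3 yields $B_N=e^{-Nc(\alpha)+o(N)}$. If instead $N$ stays bounded, then $B_N$ stays away from zero.

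Consequently the choice $N\sim(1+\delta)\log n/(2c(\alpha))$ makes $B_N^2=o(1/n)$. Any $N\le(1-\delta)\log n/(2c(\alpha))$ leaves $B_N^2\ge n^{-1+\delta/2}$ for large $n$. This proves (3.8).

For the comparison, let $r_\alpha(s)$ solve $M(r)+2\alpha=s$. By (3.5) and (A.1),

$$u_\alpha(k)=\int_{2\alpha}^1\operatorname{arccosh}\max\{1,r_\alpha(s)/|k|\}\,ds. \tag{3.9}$$

Here $r_0(s)=s/\pi$, so

$$u_0(k)=\operatorname{arccosh}\frac1{\pi|k|}-(1-\pi^2k^2)^{1/2}\qquad(|k|\le1/\pi).$$

The minimum defining $c(0)$ occurs at $|k|=(\pi^2+\eta^2)^{-1/2}$ and has the stated value.

For $\alpha>0$ we have $M(r)+2\alpha=\pi r-2\{r\arcsin(\alpha/r)-\alpha\}<\pi r$. Thus $r_\alpha(s)>s/\pi$, and in particular $a>1/\pi$. There are three ranges of $k$ to consider.

- If $2\alpha/\pi\le|k|<a$, the values $s<2\alpha$ contribute nothing to $u_0(k)$, so (3.9) gives $u_\alpha(k)>u_0(k)$.
- If $|k|\ge a$, then $\eta|k|>\eta/\pi>c(0)$.
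- If $|k|<2\alpha/\pi$, then $u_\alpha(k)\ge u_\alpha(2\alpha/\pi)\ge u_0(2\alpha/\pi)$, which exceeds $c(0)$ for small $\alpha$.

Since the minimum defining $c(\alpha)$ is attained, $c(\alpha)>c(0)$ for small $\alpha$.

Finally, $u_\alpha$ is nonincreasing in $|k|$ and positive exactly for $|k|<a$. Hence $c(\alpha)\le\eta a\le\eta/2$, and $c(\alpha)/\eta\to a$ as $\eta\to0$. The last assertion follows because $a=1/\pi$ at $\alpha=0$, while $a\to1/2$ as $\alpha\to1/2$. □

The factor $\pi/2$ is familiar in quadrature, where it can be gained by conformal mapping (Hale and Trefethen (2008)). Here it is gained by adding sines and cosines to the regression.

## 4. SUMMARY AND CONCLUSIONS

Under (2.1) and (S), a polynomial–trigonometric model of high order is governed by the partial balayage of its frequency distribution. The level sets of this function give the equivalent kernel, and their lengths give the variance function and the limiting D-optimal design. The associated potential gives the bias exponent, and (2.10) states the price of that bias reduction in boundary variance.

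For the PTR estimator all of these quantities are explicit, whatever the limiting ratio of polynomial to trigonometric terms. With equally spaced data and any of the classes $\mathcal A_\eta$, a suitable mixture is asymptotically more accurate than either component.

We have not obtained rates of convergence in the limit laws, and the choices of $\alpha$ and $N$ in Theorem 5 use knowledge of $\eta$. When (S) fails, Theorem 3 still applies, but we have not determined the limiting variance.

## APPENDIX

We use two results from complex analysis.

**(H)** (Hörmander (1990), Theorem 4.1.9.) Let $\psi_N$ be subharmonic on $\mathbb C$ and locally uniformly bounded above. Either $\psi_N\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $\psi$. Along such a subsequence,

$$\limsup\ \sup_Z(\psi_N-f)\le\sup_Z(\psi-f)$$

for compact $Z$ and continuous $f$. In particular, $\limsup\psi_N(z_N)\le\psi(z)$ when $z_N\to z$.

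**(O)** (The one variable case of the extension theorem of Ohsawa (1988).) There is an absolute constant $C$ with the following property. If $\Phi$ is subharmonic on $\mathbb C$ and $\Phi(z_0)>-\infty$, then some entire $F$ satisfies $F(z_0)=e^{\Phi(z_0)}$ and

$$\int_{\mathbb C}|F|^2e^{-2\Phi}(1+|z-z_0|^2)^{-2}\,dx\,dy\le C.$$

We also use the Green function, with pole at zero, of the plane slit along the real rays $|k|\ge r$:

$$G_r(z)=\log\left|\frac{r+(r^2-z^2)^{1/2}}z\right|,\qquad \frac{\Delta G_r}{2\pi}=\frac{r\,1\{|k|>r\}}{\pi|k|(k^2-r^2)^{1/2}}\,dk-\delta_0. \tag{A.1}$$

It vanishes on the slits and at infinity, and is positive elsewhere.

To cover the enlarged spaces $V_N^\varepsilon$, Lemmas 1–3 allow $\nu$ to have any mass $m\in(0,\kappa)$, the scale factor in (2.1) remaining $N$. Symmetry of the frequencies is not used. Let $\mathcal F$ be the family of subharmonic functions $\psi\le\pi|y|$ whose Riesz measure is at least $\nu^\kappa$.

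**Lemma 1.** There is a unique pair $(u,g)$ satisfying (P1)–(P3). The function $v=\pi|y|-u$ is the largest member of $\mathcal F$, and $\int_Qg=m$. If $\kappa=\infty$, then (2.2) holds and $u|_{\mathbb R}$ is integrable with compact support.

**Proof.** Let $L=L_\nu$ if $\kappa=\infty$, and otherwise let $L(z)=\int\log|\sin(\pi(z-k)/\kappa)|\,d\nu(k)$. Every member of $\mathcal F$ has the form $L+\Phi$ with $\Phi$ subharmonic.

*Existence.* If $\kappa<\infty$, then $\psi_0=L+\pi(1-m/\kappa)|y|$ belongs to $\mathcal F$. If $\kappa=\infty$, put $u_*=\pi\int_0^{m/\pi}G_r\,dr$. By (A.1),

$$\frac{\Delta u_*}{2\pi}=\big\{1-(1-m^2/(\pi k)^2)_+^{1/2}\big\}\,dk-m\delta_0 .$$

Hence $\psi_0=\pi|y|-m^{-1}\int u_*(z-k)\,d\nu(k)$ belongs to $\mathcal F$.

The functions $\Phi$ are bounded above by the locally integrable function $\pi|y|-L$. By the mean value inequality they are locally uniformly bounded above. Let $\Phi^*$ be their regularized supremum. Then $v=L+\Phi^*$ is at most $\pi|y|$ a.e., hence everywhere, and it is the largest member of $\mathcal F$. It inherits the symmetry and periodicity of $\mathcal F$. The bound $0\le u\le\pi|y|-\psi_0$ gives (P3) and the assertion about $u|_{\mathbb R}$.

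Suppose $u(z_0)>0$. On a small disc about $z_0$, a constant separates the upper semicontinuous function $\Phi^*$ from the lower semicontinuous function $\pi|y|-L$. Poisson modification and maximality show that $\Phi^*$ is harmonic there. It is likewise harmonic off the real axis, where $\pi|y|-L$ is harmonic. Its Riesz measure $\tau$ is therefore carried by the real zeros of $u$.

At such a zero $k$ we have $v(k)=0$, while the mean of $v$ on the circle of radius $r$ about $k$ is at most $2r$. Jensen's formula gives

$$\int_0^r\tau([k-s,k+s])\,\frac{ds}s\le2r .$$

So the lower symmetric derivative of $\tau$ is at most one on a set carrying $\tau$. It follows that $\tau=(1-g)\,dk$ with $0\le g\le1$. This proves (P1) and (P2).

*Mass.* Now let $(u,g)$ be any pair satisfying (P1)–(P3). If $\kappa<\infty$, the mean of $u(x+iy)$ over a period in $x$ is bounded for $|y|\ge1$. Its second derivative in $y$ is $2\pi\kappa^{-1}(\int_Qg-m)\delta_0$. Hence $\int_Qg=m$.

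If $\kappa=\infty$, then $u+L_\nu$ has Riesz measure $g\,dk$ and equals $m\log|z|+o(1)$ at infinity. Jensen's formula gives $\int g=m$ and $\int g(k)\log(1+|k|)\,dk<\infty$. The harmonic function $u+L_\nu-L_g$ is bounded below, and its means on large circles tend to zero. It therefore vanishes, which is (2.2).

*Maximality and uniqueness.* For the same arbitrary pair write $\pi|y|-u=L+\Phi$. The function $\Phi$ is continuous, because its Riesz measure has bounded density on a line. Let $L+\Phi_1\in\mathcal F$ and put $\chi=\Phi_1-\Phi$.

Then $\chi$ is upper semicontinuous, is at most zero where $u=0$, and by (P2) is subharmonic where $u>0$. Thus $\chi^+$ is subharmonic on $\mathbb C$. It is at most $u$ a.e., and the means of $u$ over unit discs are bounded. So $\chi^+$ is bounded, hence constant. Since $\int_Qg<\kappa$, (P2) shows that $u$ has a zero. Therefore $\chi^+=0$, and $\pi|y|-u$ is the largest member of $\mathcal F$. □

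**Lemma 2.** For real $k$ let $b(k)=\liminf u(z)/|y|$, as $z\to k$ through nonreal values. Then $b$ is lower semicontinuous, and $b(k)=\infty$ if $u(k)>0$. For almost every $k\in Q$ with $u(k)=0$,

$$b(k)=\frac1\pi\int_{\mathbb R}\frac{u(x)}{(x-k)^2}\,dx=\pi\{g(k)-\nu'(k)\}.$$

**Proof.** The first two assertions follow from the definition and the lower semicontinuity of $u$.

In $u=\pi|y|-\Phi-L$, the function $\Phi$ is continuous, and $L(x+iy)$ decreases to $L(x)$ as $y\downarrow0$. So $u(x+iy)\to u(x)$ pointwise and in $L^1_{\rm loc}$. By (P3) and the representation of nonnegative harmonic functions in a half plane,

$$\frac{u(z)}{|y|}=\frac1\pi\int\frac{u(x)}{|x-z|^2}\,dx .$$

Fatou's lemma and monotone convergence give the first formula for $b(k)$. They also show that $b(k)=\lim_{y\downarrow0}u(k+iy)/y$.

Locally, $u$ is the logarithmic potential of $g\,dk-\nu$ plus a harmonic function that is even in $y$. Fatou's theorem on Poisson integrals gives $\partial_yu(k+iy)\to\pi\{g(k)-\nu'(k)\}$ a.e. as $y\downarrow0$. When $u(k)=0$, integration in $y$ gives the second formula. □

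In the next two lemmas, $X_N$ is $I$ if $\kappa=\infty$, and is the set of design points in case (E).

**Lemma 3.** Let $m_N$ be complex measures on $X_N$, of total variation at most one, that annihilate $V_N$. Put $H_N(z)=\int e^{iNzs}dm_N(s)$. If $z_N\to z$, then

$$\limsup N^{-1}\log|H_N(z_N)|\le\pi|y|-u(z).$$

**Proof.** The subharmonic functions $N^{-1}\log|H_N|$ are at most $\pi|y|$. The function $H_N$ vanishes at each $\omega/N$, to at least the multiplicity of $\omega$. In case (E), $|H_N|$ also has period $n/N$. Every subsequential $L^1_{\rm loc}$ limit therefore has Riesz measure at least $\nu^\kappa$, and so belongs to $\mathcal F$. Now apply Lemma 1 and (H). □

For $0\le\varepsilon<\kappa-1$, let $u_\varepsilon$, $g_\varepsilon$ and $b_\varepsilon$ correspond to $(1+\varepsilon)\nu$, and let $V_N^0=V_N$. By Lemma 2 the set

$$D_\varepsilon=\{(t,k)\in(-\pi,\pi)\times Q:\ b_\varepsilon(k)>\pi-|t|\}$$

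is open.

**Lemma 4.** (i) If (S) holds and $\varepsilon>0$, then for every $t\in(-\pi,\pi)$ we have $(t,k)\in D_\varepsilon$ for almost every $k\in S(t)$.

(ii) Let $\varepsilon\ge0$ and let $Z\subset D_\varepsilon$ be compact. There are $\beta,c>0$ such that, for all large $N$ and all $(t,k)\in Z$,

$$\min_{f\in V_N^\varepsilon}\ \max_{X_N}|p_{t,k}-f|\le e^{-cN}.$$

**Proof.** For (i) it suffices to show that $b_\varepsilon\ge\pi g$ a.e. This is clear where $u_\varepsilon>0$. Maximality in Lemma 1 gives $u_\varepsilon\ge u$, and so $b_\varepsilon\ge b$. At almost every $k$ with $u_\varepsilon(k)=0$, Lemma 2 therefore gives

$$g_\varepsilon(k)-(1+\varepsilon)\nu'(k)\ge g(k)-\nu'(k).$$

If $\nu'(k)>0$, then (S) gives $g(k)=1$, and we would have $g_\varepsilon(k)>1$. Hence $\nu'(k)=0$, and $b_\varepsilon(k)\ge b(k)=\pi g(k)$.

For (ii), compactness and the definition of $b_\varepsilon$ provide $\delta,r>0$ such that

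$$u_\varepsilon(z)\ge(\pi-|t|+\delta)|y|\qquad\text{for }(t,k)\in Z,\ |z-k|\le r. \tag{A.2}$$

By the Hahn–Banach theorem it suffices to bound $\int p_{t,k}\,dm_N$, uniformly over measures as in Lemma 3 that annihilate $V_N^\varepsilon$. The Fourier representation of a Gaussian gives, for every real $y$,

$$\int p_{t,k}\,dm_N=\Big(\frac N{2\pi\beta}\Big)^{1/2}\int_{\mathbb R+iy}H_N(z)\,e^{-iNzt}\,e^{-N(z-k)^2/(2\beta)}\,dz .$$

Choose $|y|=\beta\delta$ with $yt\le0$, and take $\beta\delta\le r/2$. At $z=x+iy$, the logarithm of the modulus of the integrand, divided by $N$, is

$$N^{-1}\log|H_N(z)|-|t||y|+\frac{y^2-(x-k)^2}{2\beta}.$$

For $|x-k|\le r/2$, Lemma 3 and (A.2) bound this by

$$-\delta|y|+\frac{y^2}{2\beta}+o(1)=-\frac{\beta\delta^2}2+o(1).$$

The bound is uniform in $t$, $k$, $x$ and $m_N$, since Lemma 3 applies to every convergent sequence of points and every choice of measures.

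For $|x-k|>r/2$, the trivial estimate $|H_N|\le e^{N\pi|y|}$ gives the bound

$$\pi\beta\delta+\frac{\beta\delta^2}2-\frac{(x-k)^2}{2\beta}.$$

For small $\beta$ this is at most $-(x-k)^2/(4\beta)$. Both parts of the integral are thus exponentially small. □

The last lemma rests on a growth estimate of the kind given by Tijdeman (1971).

**Lemma 5.** Let $f$ belong to a space of the type $V_N$ having at most $N+1$ frequencies, all in $[-RN,RN]$. Write $\|f\|_\infty=\max_I|f|$.

(i) $\|f^{(j)}\|_\infty\le(CN^2)^j\|f\|_\infty$, where $C$ depends only on $R$.

(ii) For dense designs, $\|f\|_\infty\le e^{o(N)}\|f\|_{\xi_N}$, uniformly in $f$.

**Proof.** Assume $R\ge1$ and $\|f\|_\infty=1$. Put $M_r=\max_{|z|\le r}|f(z)|$ and $a_j=N^{-j}f^{(j)}(0)$. Cauchy's estimates give $|a_j|\le M_1$ for $j\le N$.

The differential equation satisfied by $f$ shows that

$$\Big(\sum_ja_jx^j\Big)\prod_\omega(1-i\omega x/N)$$

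is a polynomial of degree at most $N$. On $|x|=1/(2R)$ this polynomial is at most $2M_1(3/2)^{N+1}$ in modulus, while the product over $\omega$ is at least $2^{-N-1}$. Hence $|a_j|\le2M_13^{N+1}(2R)^j$ for all $j$, and $M_8\le e^{CN}M_1$.

The two constants theorem in $\{|z|<8\}\setminus I$ gives $M_1\le M_8^{1-c}$ for an absolute constant $c>0$. Therefore $M_8\le e^{CN}$, with a new $C$. A Taylor polynomial $P$ of degree $O(N)$ then satisfies $|f-P|\le e^{-N}$ on $|z|\le4$.

Markov's inequality for $P$ and Cauchy's estimate for $f-P$ prove (i) for $j=1$. The space is closed under differentiation, so (i) follows for all $j$.

For (ii), fix $\delta\in(0,1)$. Remez's inequality, applied to the real polynomial $|P|^2$, shows that $\{t\in I:|P(t)|\ge e^{-\delta N}\}$ has measure at least some $c_\delta>0$ for large $N$. This set consists of $O(N)$ intervals, so it eventually contains one of length $\delta_N$. Thus $\|f\|_{\xi_N}\ge e^{-\delta N-o(N)}$. Since $\delta$ is arbitrary, (ii) follows. □

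## REFERENCES

Adcock, B. and Huybrechs, D. (2019), "Frames and Numerical Approximation," *SIAM Rev.* 61, 443–473.

Berman, R., Boucksom, S. and Witt Nyström, D. (2011), "Fekete Points and Convergence Towards Equilibrium Measures on Complex Manifolds," *Acta Math.* 207, 1–27.

Bloom, T., Bos, L., Levenberg, N. and Waldron, S. (2010), "On the Convergence of Optimal Measures," *Constr. Approx.* 32, 159–179.

Borwein, P. and Erdélyi, T. (2006), "Nikolskii-Type Inequalities for Shift Invariant Function Spaces," *Proc. Amer. Math. Soc.* 134, 3243–3246.

Buyarov, V. S. and Rakhmanov, E. A. (1999), "Families of Equilibrium Measures in an External Field on the Real Axis," *Sb. Math.* 190, 791–802.

Claeys, T. and Wielonsky, F. (2011), "On Sequences of Rational Interpolants of the Exponential Function with Unbounded Interpolation Points," arXiv:1112.2887.

Daubechies, I. (1988), "Time-Frequency Localization Operators: A Geometric Phase Space Approach," *IEEE Trans. Inform. Theory* 34, 605–612.

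Dette, H., Melas, V. B. and Pepelyshev, A. (2002), "D-Optimal Designs for Trigonometric Regression Models on a Partial Circle," *Ann. Inst. Statist. Math.* 54, 945–959.

Erdélyi, T., Musco, C. and Musco, C. (2020), "Fourier Sparse Leverage Scores and Approximate Kernel Learning," arXiv:2006.07340.

Eubank, R. L. and Speckman, P. (1987), "Data Smoothing by Polynomial-Trigonometric Regression," Department of Statistical Science, Southern Methodist University.

Gustafsson, B. and Sakai, M. (1994), "Properties of Some Balayage Operators, with Applications to Quadrature Domains and Moving Boundary Problems," *Nonlinear Anal.* 22, 1221–1245.

Hale, N. and Trefethen, L. N. (2008), "New Quadrature Formulas from Conformal Maps," *SIAM J. Numer. Anal.* 46, 930–948.

Herremans, A. and Huybrechs, D. (2023), "Efficient Function Approximation in Enriched Approximation Spaces," arXiv:2308.05652.

Hörmander, L. (1990), *The Analysis of Linear Partial Differential Operators I* (Second Edition), Berlin: Springer.

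Huang, X. (2026), "Polynomial Spaces Are Locally Paley–Wiener: Spectral Geometry and Sampling Redundancy," arXiv:2611.25844.

Huybrechs, D. and Trefethen, L. N. (2022), "AAA Interpolation of Equispaced Data," arXiv:2207.11807.

Kiefer, J. and Wolfowitz, J. (1960), "The Equivalence of Two Extremum Problems," *Canad. J. Math.* 12, 363–366.

Landau, H. J. (1967), "Necessary Density Conditions for Sampling and Interpolation of Certain Entire Functions," *Acta Math.* 117, 37–52.

Lubinsky, D. S. (2009), "A New Approach to Universality Limits Involving Orthogonal Polynomials," *Ann. of Math.* 170, 915–939.

Máté, A., Nevai, P. and Totik, V. (1991), "Szegő's Extremum Problem on the Unit Circle," *Ann. of Math.* 134, 433–453.

Ohsawa, T. (1988), "On the Extension of $L^2$ Holomorphic Functions II," *Publ. Res. Inst. Math. Sci.* 24, 265–275.

Rakhmanov, E. A. (1996), "Equilibrium Measure and the Distribution of Zeros of the Extremal Polynomials of a Discrete Variable," *Sb. Math.* 187, 1213–1228.

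Saff, E. B. and Totik, V. (1997), *Logarithmic Potentials with External Fields*, Berlin: Springer.

Shah, R. and Urschel, J. (2026), "On the Exponential Rate of the Condition Number of Fourier Submatrices and Vandermonde Matrices," arXiv:2604.15135.

Tijdeman, R. (1971), "On the Number of Zeros of General Exponential Polynomials," *Indag. Math.* 33, 1–7.

Zhang, R. (2026), "Optimal Extrapolation Bounds for Sparse Fourier Sums," arXiv:2607.10501.
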